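# Reinforcement Learning with Linear Function Approximation under Outcome-Blind Batch Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic linear Markov decision processes with adversarial initial states, $\sqrt K$ regret over $K$ episodes takes about $\sqrt K$ batches if the batch grid is fixed in advance. It takes only about $\log K$ policy switches if every trajectory may be inspected. We ask which observations account for this gap. Call a grid *blinded* if it may depend on the initial states but on no action, reward or transition. For every dimension $d\ge3$, horizon $H\ge2$ and budget $B\ge\mathrm{poly}(d,H,\log K)$, we prove that the minimax regret with $B$ blinded batches is
$$\sqrt K+(K/B)^{2/3}B^{-1/(3(d-2))},$$
up to factors polynomial in $d$, $H$ and $\log K$. Thus about $K^{(d-2)/(4d-6)}$ blinded batches are necessary and sufficient for $\sqrt K$ regret. This exponent is always below $1/4$ and does not depend on $H$. The upper bound is attained in polynomial time with deterministic Markov policies. The lower bound holds even when all initial states are announced in advance. If the grid may also depend on the outcomes of completed batches, then $\tilde O(d^2H)$ batches recover the regret of LSVI-UCB.

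## 1 Introduction

Deploying a new policy is often more expensive than running an existing one, so reinforcement learning (RL) is frequently carried out in batches. Wang, Zhou and Gu (2021) studied this constraint for linear Markov decision processes (MDPs) with dimension $d$, horizon $H$ and $T=KH$ steps. Their benchmark is the $\tilde O(\sqrt{d^3H^3T})$ regret of LSVI-UCB (Jin et al., 2020). With $B$ batches fixed in advance, they obtained regret $\tilde O(\sqrt{d^3H^3T}+dHT/B)$ and a lower bound with the same dependence on $B$. When the agent watches every trajectory and switches at will, they showed that $O(dH\log T)$ switches suffice.

These two models are exponentially far apart, and the application that motivates them lies in between. In a clinical trial, each patient's baseline covariates, which form the initial state, are recorded at enrollment. Outcomes are kept sealed, and one may want the dates of the interim analyses to be set by someone who never sees them. The lower bound for fixed grids does not apply to such a schedule, because it hides new initial states inside long batches. The rare switching algorithm does not apply either, because its rule reads whole trajectories. This raises the following question.

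> *How many batches are needed if their timing may depend on who arrives, but not on what happens to them?*

Our contributions are as follows.

- For *blinded* grids, which depend only on initial states, we propose LSVI-UCB-Blind. Its regret is $\tilde O(\sqrt{d^3H^3T})$ plus a batching term of order $(K/B)^{2/3}B^{-1/(3(d-2))}$ and a lower-order term (Theorem 4.1).
- We prove a lower bound with the same exponents of $K$ and $B$ for every $d\ge3$ and $H\ge2$ (Theorem 4.2). The required number of batches is about $K^{1/6}$ for $d=3$ and $K^{1/5}$ for $d=4$, and the exponent increases to $1/4$ with $d$.
- For *unblinded* grids, which may also depend on completed batches, we obtain regret $\tilde O(\sqrt{d^3H^3T})$ with $\tilde O(d^2H)$ batches (Theorem 5.1). No outcome of a running batch has to be inspected.

Table 1 summarizes the results. Past outcomes alone do not improve the exponent of a fixed grid, initial states alone cut it by more than half, and the two together reduce it to zero.

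| Information used for timing | No outcomes | Outcomes of closed batches |
|---|---|---|
| No incoming initial states | static: $K^{1/2}$ (Wang et al., 2021) | adaptive: $K^{1/2}$ (Remark C.1) |
| Incoming initial states | **blinded: $K^{(d-2)/(4d-6)}$** | **unblinded: $\mathrm{polylog}\,K$** |

*Table 1: Batches needed for $\sqrt K$ regret, up to factors polynomial in $d,H,\log K$.*

Section 2 reviews earlier work and Section 3 defines the models. Sections 4 and 5 treat blinded and unblinded grids. Section 6 presents the hard instance and Section 7 concludes. All proofs are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The symbols $O$ and $\Omega$ hide absolute constants. The symbol $\tilde O$ also hides fixed powers of $\log(dT/\delta)$, where $\delta$ is the failure probability.

## 2 Related Works

**Reinforcement Learning with Linear Function Approximation.** Jin et al. (2020) introduced LSVI-UCB. Wang et al. (2021) and Gao et al. (2021) combined it with the determinant rule of Abbasi-Yadkori et al. (2011), and He et al. (2023) obtained nearly minimax regret with rare switches. These rules all monitor trajectories. Xiong et al. (2023) extended the fixed-grid bound, with its $K/B$ term, to general function classes. Far fewer batches suffice when the initial distribution is fixed, for regret in tabular MDPs (Qiao et al., 2022; Zhang et al., 2022) and for policy identification in linear MDPs (Huang et al., 2022).

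**Online Learning with Limited Adaptivity.** Gao et al. (2019) studied static and adaptive grids for multi-armed bandits. Linear bandits with adversarial contexts need about $\sqrt T$ static batches (Han et al., 2020). Ruan et al. (2021) remark that adaptive grids need as many, and they nearly determine the number of policy switches. For stochastic contexts, Zanette et al. (2021) design experiments from contexts alone, and Yu and Oh (2026) use contexts inside the batches of a static grid. Qiao and Wu (2026) study grids imposed on the learner. We know of no earlier analysis of grids that depend on adversarial contexts but not on rewards. The usual determinant rule is not of this kind even for bandits, since the actions it records depend on past rewards.

**Borrowed Techniques.** We count the batches with outdated bonuses as Wang et al. (2021) do. Our planner interpolates between a regression estimate and an optimistic default, following Zanette et al. (2020); see also Cassel and Rosenberg (2024). We lower the default over time to prevent late returns to poor policies, a weakness of optimistic algorithms studied by Liu et al. (2024). Requesting a sample when an elliptical norm is large is standard in selective sampling (Cesa-Bianchi et al., 2009). Hanna et al. (2023) use a net of parameters, for a different purpose. The exponent $2/3$ arises from paying for information, as in partial monitoring (Cesa-Bianchi et al., 2006).

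## 3 Preliminaries

### 3.1 Markov Decision Processes

An episodic MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ and transition kernels $\mathbb P_h$ for $h\in[H]$. We write $[\mathbb P_hV](s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}V(s')$. A policy $\pi=\{\pi_h:\mathcal S\to\mathcal A\}$ has value functions
$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\qquad V_{H+1}^\pi=0.$$
The optimal ones are $Q_h^*$ and $V_h^*$. In episode $k$, an adversary who may see the whole past chooses $s_1^k$, and the agent runs $\pi^k$. The regret is
$$\mathrm{Regret}(T)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$
Ties are broken in a fixed order. We assume $d\ge3$ and $H\ge2$ throughout.

### 3.2 Linear Function Approximation

**Definition 3.1** (Jin et al., 2020). An MDP is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle$ and $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ for unknown vectors $\theta_h$ and vector measures $\mu_h$. We use the normalization $\|\phi\|_2\le1$, $\|\theta_h\|_2\le\sqrt d$ and $\|\int f\,d\mu_h\|_2\le\sqrt d\,\|f\|_\infty$.

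Write $\phi_h^k=\phi(s_h^k,a_h^k)$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$.

Since $\langle\phi(s,a),\mu_1(\mathcal S)\rangle=1$ for all $(s,a)$, the differences $\phi(s,a')-\phi(s,a)$ span a space of dimension at most $d-1$. This space depends only on $\phi$. Fix a matrix $\Pi\in\mathbb R^{(d-1)\times d}$ with orthonormal rows whose row space contains it.

### 3.3 Models for Limited Adaptivity

The episodes are divided into at most $B$ consecutive batches. At the start of a batch, the *learner* chooses a policy using all data from closed batches, and it keeps this policy throughout the batch. After each episode, the *scheduler* decides whether to close the batch.

**Definition 3.2.** The grid is called

- *static* if the scheduler's decisions use no observations;
- *adaptive* if they use only the data of closed batches;
- *blinded* if the decision after episode $k$ uses only $s_1^1,\dots,s_1^k$;
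- *unblinded* if it uses $s_1^1,\dots,s_1^k$ and the data of closed batches.

A blinded scheduler knows $\phi$ and the algorithm's parameters. It receives nothing from the learner, not even the deployed policy.

## 4 RL in the Blinded Grid Model

### 4.1 Algorithm and Regret Analysis

A blinded scheduler can see that a new feature has become available. It cannot see that an old, poorly explored action has become attractive, because this depends on $Q_1^*$.

However, the ranking of first actions is determined by a direction in $\mathbb R^{d-1}$. With $B$ grid points, the scheduler can serve every direction in a net of resolution $\omega\approx B^{-1/(d-2)}$. For each direction it provides batches in which the $\omega$-optimal actions can be learned to accuracy $\gamma$. The learner uses the batches of just one direction, at a cost of about $\omega/\gamma^2$. An unforeseen batch then costs about $\gamma K/B$. Balancing the two costs gives $\omega^{1/3}(K/B)^{2/3}$.

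To make this precise, fix $\delta\in(0,1)$ and a sufficiently large absolute constant $c\ge1$, and put
$$\ell=\lceil d\log_2(2K/\delta)\rceil,\qquad M=H\ell,\qquad J=M\ell,$$
$$\beta=cdH\sqrt{\log(2dT/\delta)},\qquad \kappa=200\beta M^2\sqrt{HM}.$$

**Plans.** The learner computes plans $j=0,1,\dots$ by Algorithm 1, which has a parameter $\gamma\in(0,1]$. Uncertain pairs are pulled toward a default value $R_{j,h}$, and this default falls by $H/M$ with every new plan. As a result, no plan is much worse than an earlier one at any state (Lemma A.4). This matters because the scheduler could not detect such a deterioration.

> **Algorithm 1: Plan $j$, computed before episode $k$.** Set $V_{j,H+1}=0$. For $h=H,\dots,1$:
>
> 1. $\Lambda_{j,h}=\Lambda_h^k$ and $\sigma_{j,h}(s,a)=\|\phi(s,a)\|_{\Lambda_{j,h}^{-1}}$.
> 2. $w_{j,h}=\Lambda_{j,h}^{-1}\sum_{\tau<k}\phi_h^\tau\,[r_h(s_h^\tau,a_h^\tau)+V_{j,h+1}(s_{h+1}^\tau)]$.
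> 3. $U_{j,h}=\langle\phi,w_{j,h}\rangle+\beta\sigma_{j,h}$ and $R_{j,h}=H-h+1+H(1-j/M)$.
> 4. $F_{j,h}=[\min\{U_{j,h},R_{j,h}\}]^+$ and $p_{j,h}=\min\{1,\frac{8M\beta}{H}[\sigma_{j,h}-\gamma]^+\}$.
> 5. $Q_{j,h}=(1-p_{j,h})F_{j,h}+p_{j,h}R_{j,h}$.
> 6. $V_{j,h}(s)=\max_aQ_{j,h}(s,a)$, and $\pi_{j,h}(s)$ is the maximizer.

Plan 0 is computed before episode 1. At the first episode $k$ of every later batch, the learner *refreshes*: it replaces plan $j$ by plan $j+1$ if $\det\Lambda_h^k>2\det\Lambda_{j,h}$ for some $h$.

**Monitors.** Algorithm 2 decides from initial states alone whether a set of first actions has been explored enough. Up to $M-1$ batches may be run with an outdated plan, and the scheduler cannot tell which ones. It therefore requires coverage by each of $M$ disjoint groups of batches.

> **Algorithm 2: Monitor with menus $A(s)\subseteq\mathcal A$ and tolerance $\rho\in(0,1]$.** Initialize $\Sigma_1=\dots=\Sigma_M=I$ and a buffer $G=0$.
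>
> A pair $(s,a)$ is *covered* if $\|\phi(s,a)\|_{\Sigma_i^{-1}}\le\rho$ for all $i\in[M]$. A state $s$ is *flagged* if $(s,a)$ is uncovered for some $a\in A(s)$. The first such action is the *request* at $s$.
>
> When fed an unflagged state, do nothing. When fed a flagged state $s$ with request $a$:
>
> 1. Add $\phi(s,a)\phi(s,a)^\top$ to $G$.
> 2. If $\det(\Sigma_i+G)>2\det\Sigma_i$ for some $i$, add $G$ to the first such $\Sigma_i$, reset $G=0$, and *ring*.

**The net.** Let $\mathcal N_1=\{0\}\subset\mathbb R^{d-1}$. For integers $q\ge2$, let
$$\mathcal N_q=\{0\}\cup\Big\{2^ib:\ b\in(q^{-1}\mathbb Z)^{d-1},\ \|b\|_\infty=1,\ i\in\mathbb Z,\ \tfrac1{2q}<2^i\le4\beta\Big\}.$$
Given $B\ge2J^2$, let $q$ be the largest integer in $[1,K^{2/9}]$ with $2J^2|\mathcal N_q|\le B$. Set
$$\omega=1/q,\qquad n=\lceil2K/B\rceil,\qquad\gamma=\min\{\omega,(J^2\omega/n)^{1/3}\}.$$
For $v\in\mathbb R^{d-1}$, define gaps and menus by
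$$\Delta_v(s,a)=\max_{a'}\big\langle\Pi(\phi(s,a')-\phi(s,a)),v\big\rangle,\qquad A_v(s)=\{a:\Delta_v(s,a)\le3\kappa\omega\}.$$

> **Algorithm 3: LSVI-UCB-Blind.**
>
> *Scheduler.*
>
> 1. Feed every initial state to a *coarse* monitor with menu $\mathcal A$ and tolerance $\omega$. Its rings divide the episodes into *phases*.
> 2. In each phase, run a newly initialized *fine* monitor for every $v\in\mathcal N_q$, with menus $A_v$ and tolerance $\gamma$. Feed these monitors the initial states that the coarse monitor does not flag.
> 3. Close the batch after episode $k$ if any monitor rings or if $n$ divides $k$.
>
> *Learner.*
>
> 4. Refresh at the start of each batch, and let $j$ be the current plan.
> 5. At the start of each phase, after refreshing, select the $v\in\mathcal N_q$ that minimizes $\min_{\alpha\in[1,2]}\|\Pi w_{j,1}-\alpha v\|_2$.
> 6. At stage 1 in state $s$, take the coarse monitor's request if there is one. Otherwise take the request of fine monitor $v$ if there is one. Otherwise take $\arg\max_{a\in A_v(s)}U_{j,1}(s,a)$.
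> 7. At stages $h\ge2$, follow $\pi_{j,h}$.

Lines 1–3 use only initial states, so the grid is blinded. In particular, each fine monitor records its requests whether or not the learner follows them. Flags and requests change only at rings, so each batch uses one deterministic Markov policy. Given $\Pi$, the running time is polynomial in $d,H,K,|\mathcal A|$ and $\log(1/\delta)$.

**Theorem 4.1.** *Let $2J^2\le B\le K$, where $2J^2=\tilde O(d^4H^2)$. Algorithm 3 uses at most $B$ batches, and with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt{d^3H^3T}+d^6H^7\,(K/B)^{2/3}B^{-\frac1{3(d-2)}}+d^9H^7K^{4/9}\Big).$$

The exponents in the middle term cannot be improved.

**Theorem 4.2.** *For all $d\ge3$, $H\ge2$ and $1\le B\le K$, there are a feature map with $2(d-2)$ actions and a fixed sequence of initial states with the following property. For every randomized algorithm with at most $B$ blinded batches, some linear MDP with these features has*
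$$\mathbb E\,\mathrm{Regret}(T)=\Omega\Big(H\sqrt K+H\,(K/B)^{2/3}B^{-\frac1{3(d-2)}}\Big).$$
*This holds even if the learner and the scheduler are given the whole sequence in advance.*

**Remark 4.3.** With $\delta=1/T$, the two theorems determine the minimax expected regret for $B\ge2J^2$, up to factors polynomial in $d,H,\log K$. The batching term equals $\sqrt K$ at
$$B=K^{\frac{d-2}{4d-6}}.$$
Increasing this budget by a polynomial in $d$ and $H$ gives regret $\tilde O(\sqrt{d^3H^3T})$, once $K$ exceeds a polynomial in $d$ and $H$. The static grid of Wang et al. (2021) uses $\sqrt{K/d}$ batches for the same regret.

**Remark 4.4.** The net covers only the first-stage weight vector, and only up to shift and scale. This is why the exponent involves $d-2$ and not $H$. Exploration at later stages needs no guess by the scheduler.

## 5 RL in the Unblinded Grid Model

### 5.1 Algorithm and Regret Analysis

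An unblinded scheduler can reconstruct the deployed policy, so it can compute $\phi_1^k$ from $s_1^k$. It still cannot evaluate the switching rule of Wang et al. (2021), which needs $\phi_h^k$ for every $h$. While the plan is fixed, however, the law of the rest of the trajectory is linear in $\phi_1^k$. It is therefore enough to apply determinant doubling to first-stage features and to restart it with each plan.

> **Algorithm 4: LSVI-UCB-Unblind.** Use Algorithm 1 with $\gamma=1$, so that $p_{j,h}\equiv0$.
>
> 1. Refresh at the start of each batch. Whenever a plan is computed, reset $\Sigma=K^{-1}I$. Let $\Sigma^{\rm old}$ be the value of $\Sigma$ as the batch begins.
> 2. Take $\arg\max_aU_{j,1}(s,a)$ at stage 1, and follow $\pi_{j,h}$ afterwards.
> 3. After episode $k$, add $\phi_1^k(\phi_1^k)^\top$ to $\Sigma$. Close the batch if $\det\Sigma>2\det\Sigma^{\rm old}$.

**Theorem 5.1.** *Algorithm 4 uses at most $2J=O(d^2H\log^2(2K/\delta))$ unblinded batches. With probability at least $1-\delta$,*
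$$\mathrm{Regret}(T)\le15\beta\sqrt{MT}=\tilde O(\sqrt{d^3H^3T}).$$

**Remark 5.2.** Theorems 4.2 and 5.1 separate the two models exponentially in $K$. The learner has access to the same data in both. The only difference is whether past outcomes may influence the timing.

## 6 A Hard Instance

The following family is used to prove Theorem 4.2.

**Example 6.1.** Let $d'=d-2$, and let $\mathbf e_0,\dots,\mathbf e_{d'}$ be the standard basis of $\mathbb R^{d-1}$. The states are $s_+$, $s_-$ and the points $y\in[0,1]^{d'}$. The features are $\phi(s,a)=(1,x(s,a))/\sqrt3$, with $x(s_\pm,a)=\pm\mathbf e_0$ for all $a$. At a state $y$ there are $2d'$ actions:

- one action with $x=0$;
- two actions with $x=\pm(\mathbf e_l-y_l\mathbf e_0)$ for each $1\le l<d'$;
- the *probe*, with $x=\mathbf e_{d'}-y_{d'}\mathbf e_0$.

For $z\in[0,1]^{d'}$, $\varepsilon\in(0,1/8]$ and a sign $\zeta\in\{\pm1\}$, put $\vartheta=\frac18(1,z)+\zeta\varepsilon\mathbf e_{d'}$. The measures $\mu_h$ are supported on $\{s_+,s_-\}$, and
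$$\theta_1=0,\qquad\mu_1(s_\pm)=\sqrt3\,(\tfrac12,\pm\vartheta),$$
$$\theta_h=\tfrac{\sqrt3}2(1,\mathbf e_0),\qquad\mu_h(s_\pm)=\tfrac{\sqrt3}2(1,\pm\mathbf e_0)\qquad(h\ge2).$$

We have $\|x\|_2^2\le2$, $|x_0|\le1$, $|\langle x,\vartheta\rangle|\le1/4$ and $\|\vartheta\|_\infty\le1/4$. Thus the rewards and transition probabilities are valid, and $\|\mu_h(s_+)\pm\mu_h(s_-)\|_2\le\sqrt d$ for every $h$. This gives Definition 3.1. From stage 2 on, $s_+$ and $s_-$ are absorbing and pay 1 and 0. Hence
$$Q_1^*(s,a)=(H-1)\big(\tfrac12+\langle x(s,a),\vartheta\rangle\big).$$

Only the probe reveals the sign $\zeta$. At $y=z$, this sign decides whether to probe. At other states with $y_{d'}\ge z_{d'}$, probing has a cost of order $\|y-z\|_\infty$ when $\varepsilon$ is small. Now let the initial states sweep through $2B$ lattice points in blocks. A blinded scheduler does not know $z$ and cannot put a boundary inside every block. The learner must then either pay for probes early or spend a whole block guessing the sign.

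## 7 Conclusions

We determined the regret exponents of linear MDPs when batches are timed from initial states alone. About $K^{(d-2)/(4d-6)}$ batches are necessary and sufficient for $\sqrt K$ regret, and access to completed batches reduces this number to a polylogarithm. The polynomial factors in $d$ and $H$ in Theorem 4.1 are large, and we do not claim that they are tight. Our hard instance uses $2(d-2)$ actions, so the exact exponent for two actions and $d>3$ remains open.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- A. Cassel and A. Rosenberg (2024). Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065.
- N. Cesa-Bianchi, C. Gentile and F. Orabona (2009). Robust bounds for classification via selective sampling. *ICML*.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2006). Regret minimization under partial monitoring. *Mathematics of Operations Research*.
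- M. Gao, T. Xie, S. S. Du and L. F. Yang (2021). A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494.
- Z. Gao, Y. Han, Z. Ren and Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Y. Han et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- O. Hanna, L. F. Yang and C. Fragouli (2023). Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.
- J. He, H. Zhao, D. Zhou and Q. Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. arXiv:2212.06132.
- J. Huang et al. (2022). Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*.
- C. Jin, Z. Yang, Z. Wang and M. I. Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*; arXiv:1907.05388.
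- J. Liu, Y. Li, R. Wang and L. F. Yang (2024). Uniform last-iterate guarantee for bandits and reinforcement learning. arXiv:2402.12711.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. arXiv:2202.06385.
- M. Qiao and K. Wu (2026). Adversarially batched online learning. arXiv:2611.17500.
- Y. Ruan, J. Yang and Y. Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. arXiv:2007.01980.
- T. Wang, D. Zhou and Q. Gu (2021). Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. *NeurIPS*; arXiv:2101.02195.
- N. Xiong, Z. Wang and Z. Yang (2023). A general framework for sequential decision-making under adaptivity constraints. arXiv:2306.14468.
- S. Yu and M. Oh (2026). Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984.
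- A. Zanette, D. Brandfonbrener, E. Brunskill, M. Pirotta and A. Lazaric (2020). Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*.
- A. Zanette, K. Dong, J. Lee and E. Brunskill (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS*.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*.

## A Proof of Theorem 4.1

Let $j_k$ be the plan used in episode $k$. Call the episode *fresh* if $\det\Lambda_h^k\le2\det\Lambda_{j_k,h}$ for all $h$, and *stale* otherwise. The first episode of every batch is fresh. We use the fact that
$$X\succeq Y\succ0\ \text{ and }\ \det X\le2\det Y\quad\Longrightarrow\quad X\preceq2Y.\tag{A.1}$$
Indeed, the eigenvalues of $Y^{-1/2}XY^{-1/2}$ are at least 1 and have product at most 2.

Let $\mathbb E_k$ denote expectation given the history up to and including $s_1^k$. Write $\sigma_h^k=\sigma_{j_k,h}(s_h^k,a_h^k)$ and $\Delta^*(s,a)=V_1^*(s)-Q_1^*(s,a)$. Define
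$$D_{j,h}=V_{j,h}-V_h^{\pi_j},\qquad\mathrm{err}_j=2\beta\sigma_{j,1}+\mathbb P_1D_{j,2},\qquad\mathrm{err}^k=\mathrm{err}_{j_k}(s_1^k,a_1^k).$$

The first three lemmas hold for both Algorithm 3 and Algorithm 4.

**Lemma A.1.** *At most $M$ plans are computed, and at most $M-1$ batches contain a stale episode.*

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which, for all $j$ and $h$,*
$$|\langle\phi,w_{j,h}\rangle-r_h-\mathbb P_hV_{j,h+1}|\le\beta\sigma_{j,h}\ \text{ pointwise},\qquad\|w_{j,h}\|_2\le4\beta,$$
*and on which $\sum_{k\text{ fresh}}\mathbb E_k\sum_h(\sigma_h^k)^2\le10M$.*

**Lemma A.3.** *On $\mathcal E$, we have $V_{j,h}\ge V_h^*$ and $0\le D_{j,h}\le2H$. Moreover:*

*(a) Both $Q_1^{\pi_j}$ and $Q_1^*$ lie in $[U_{j,1}-\mathrm{err}_j,\,U_{j,1}]$ pointwise, and so does $\langle\phi,w_{j,1}\rangle$.*

*(b) $\mathrm{err}^k\le\mathbb E_k\sum_h\big(2\beta\sigma_h^k+16M\beta[\sigma_h^k-\gamma]^+\big)$.*

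The next lemma is the reason for the falling default value.

**Lemma A.4.** *On $\mathcal E$, for all plans $i\le j$ and all states $s$,*
$$D_{j,2}(s)\le3MD_{i,2}(s)+8MH\beta\gamma.$$

The last three lemmas concern the scheduler. Lemma A.6 is the main step: coverage computed from initial states bounds the error over the whole episode.

**Lemma A.5.** *A monitor with tolerance $\rho$ rings at most $J-1$ times and is fed at most $2MJ/\rho^2$ flagged states. Each $\Sigma_i$ receives at most $2J/\rho^2$ features.*

**Lemma A.6.** *Consider the coarse monitor or the currently selected fine monitor, and let $\rho$ be its tolerance. On $\mathcal E$, every pair $(s,a)$ that it covers at the start of episode $k$ satisfies $\mathrm{err}_{j_k}(s,a)\le\kappa\rho$.*

**Lemma A.7.** *Let $v$ be the vector selected in a phase, and let $s$ be a state that the coarse monitor does not flag in that phase. On $\mathcal E$, the menu $A_v(s)$ contains an optimal first action, and $\Delta^*(s,a)\le9\kappa\omega$ for all $a\in A_v(s)$.*

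**Proof of Theorem 4.1.** By Lemma A.5 there are at most $J$ phases, and the number of batches is at most
$$\lceil K/n\rceil+(J-1)+J|\mathcal N_q|(J-1)\le B/2+J^2|\mathcal N_q|\le B.$$

Assume $\mathcal E$, and divide the episodes according to the three cases of line 6.

*Coarse requests.* By Lemma A.5, these episodes contribute regret at most $2HMJ/\omega^2$.

*Fine requests.* Over all phases there are at most $2MJ^2/\gamma^2$ such episodes. By Lemma A.3(a), each has regret at most $\Delta^*(s_1^k,a_1^k)+\mathrm{err}^k$. Lemma A.7, together with Lemma A.6 for the coarse monitor, bounds this by $10\kappa\omega$. The total is at most $20\kappa MJ^2\omega/\gamma^2$.

*No request.* The menu contains an optimal action, so $V_1^*(s_1^k)\le U_{j_k,1}(s_1^k,a_1^k)$. By Lemma A.3(a), the regret is at most $\mathrm{err}^k$. The selected fine monitor covers $(s_1^k,a_1^k)$, so $\mathrm{err}^k\le\kappa\gamma$. Batches have length at most $n$, so by Lemma A.1 the stale episodes of this kind contribute at most $Mn\kappa\gamma$. For the fresh ones, use $[\sigma-\gamma]^+\le\sigma^2/(4\gamma)$, Lemmas A.2 and A.3(b), and Cauchy–Schwarz:
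$$\sum_{k\text{ fresh}}\mathrm{err}^k\le2\beta\sqrt{10MT}+40M^2\beta/\gamma.$$
The last term is at most $\kappa\omega/\gamma^2$, since $\gamma\le\omega$.

Adding the three cases and substituting $\gamma$ gives
$$\begin{aligned}\mathrm{Regret}(T)&\le2\beta\sqrt{10MT}+\frac{2HMJ}{\omega^2}+\kappa M\Big(\frac{21J^2\omega}{\gamma^2}+n\gamma\Big)\\&\le2\beta\sqrt{10MT}+2HMJq^2+21\kappa MJ^2q+22\kappa MJ^{2/3}(n^2/q)^{1/3}.\end{aligned}$$
Here $\beta,M=\tilde O(dH)$, $J=\tilde O(d^2H)$ and $\kappa=\tilde O(d^{7/2}H^4)$. The first term is $\tilde O(\sqrt{d^3H^3T})$. Since $q\le K^{2/9}$, the next two are $\tilde O(d^9H^7K^{4/9})$.

For the last term, note that $\kappa MJ^{2/3}=\tilde O(d^6H^6)$ and $n\le3K/B$. Counting the scales and the lattice points on the faces of the cube gives, for every integer $q'\ge1$,
$$q'\le|\mathcal N_{q'}|\le2d(3q')^{d-2}\log_2(16\beta q').$$

If $q+1>K^{2/9}$, then $B\ge q\ge K^{2/9}/2$, and $(n^2/q)^{1/3}=O(K^{2/3}/q)=O(K^{4/9})$.

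Otherwise, the maximality of $q$ gives
$$B<2J^2|\mathcal N_{q+1}|\le4dJ^2(6q)^{d-2}\log_2(16\beta K).$$
Since $d^{5/(d-2)}=O(1)$, this implies $1/q=\tilde O(H^2B^{-1/(d-2)})$. Hence
$$(n^2/q)^{1/3}=\tilde O\big(H(K/B)^{2/3}B^{-1/(3(d-2))}\big).$$
The stated bound follows in both cases. ∎

### A.1 Proof of Lemma A.1

Apply the refresh test once more after episode $K$. Every positive test more than doubles $\prod_h\det\Lambda_{j,h}$. This product starts at 1 and is at most $(1+K)^{dH}\le2^M$, so at most $M-1$ tests are positive. Determinants do not decrease with $k$, so every batch containing a stale episode is followed by a positive test. ∎

In particular $j\le M-1$, and so $0\le V_{j,h}\le R_{j,h}\le2H$. This includes $h=H+1$, with $R_{j,H+1}$ given by the same formula.

### A.2 Proof of Lemma A.2

We use the following two published results.

**Lemma A.8** (Jin et al., 2020, Lemma D.4). *Let $(x_\tau)$ be an adapted sequence of states and $(\phi_\tau)$ a predictable sequence in $\mathbb R^d$ with $\|\phi_\tau\|_2\le1$. Put $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. Let $\mathcal F$ be a class of functions bounded in absolute value by $R$, with $\epsilon$-covering number $N_\epsilon$ in the supremum norm. With probability at least $1-\delta'$, for all $k$ and all $V\in\mathcal F$,*
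$$\Big\|\sum_{\tau\le k}\phi_\tau\big(V(x_\tau)-\mathbb E[V(x_\tau)\mid\text{past}]\big)\Big\|_{\Lambda_k^{-1}}^2\le4R^2\Big[\frac d2\log(k+1)+\log\frac{N_\epsilon}{\delta'}\Big]+8k^2\epsilon^2.$$

**Lemma A.9** (Abbasi-Yadkori et al., 2011, Lemma 11). *In the same notation, $\sum_{\tau\le k}\|\phi_\tau\|^2_{\Lambda_{\tau-1}^{-1}}\le2\log\det\Lambda_k$.*

At a given stage, the value function of a plan is determined by three parameters: the index $j<M$, a vector $w$ with $\|w\|_2\le3HK$, and a matrix $0\preceq X\preceq I$, the inverse Gram matrix. Replacing $(w,X)$ by $(w',X')$ changes the function by at most
$$\|w-w'\|_2+17M\beta\|X-X'\|_F^{1/2}.$$
The class of all such functions therefore has
$$\log N_\epsilon\le\log M+d\log(1+12HK/\epsilon)+d^2\log\big(1+8\sqrt d\,(17M\beta/\epsilon)^2\big).$$

Let $\bar w=\theta_h+\int V_{j,h+1}\,d\mu_h$, so that $\|\bar w\|_2\le3H\sqrt d$ and $\langle\phi,\bar w\rangle=r_h+\mathbb P_hV_{j,h+1}$. Summing over the episodes before plan $j$,
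$$\Lambda_{j,h}(w_{j,h}-\bar w)=\sum_\tau\phi_h^\tau\big(V_{j,h+1}(s_{h+1}^\tau)-[\mathbb P_hV_{j,h+1}](s_h^\tau,a_h^\tau)\big)-\bar w.$$
Apply Lemma A.8 at each stage with $R=2H$, $\epsilon=1/K$ and $\delta'=\delta/(2H)$. With probability at least $1-\delta/2$, for all $j$ and $h$,
$$\|w_{j,h}-\bar w\|_{\Lambda_{j,h}}\le CdH\sqrt{\log(2dT/\delta)+\log c},$$
where $C$ is an absolute constant independent of $c$. For large $c$ this is at most $\beta$. The first two claims follow from Cauchy–Schwarz and $\Lambda_{j,h}\succeq I$.

For the third claim, put $Y_k=\mathbf 1\{k\text{ fresh}\}\sum_h(\sigma_h^k)^2\in[0,H]$. By (A.1) and Lemma A.9,
$$\sum_kY_k\le4\sum_h\log\det\Lambda_h^{K+1}\le4M.$$
Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{\tau\le k}(\mathbb E_\tau Y_\tau-2Y_\tau)/(2H)\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta/2$,
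$$\sum_k\mathbb E_kY_k\le8M+2H\log(2/\delta)\le10M.$$
Freshness of episode $k$ is determined before that episode, so this is the claim. ∎

### A.3 Proof of Lemma A.3

By Lemma A.2, $0\le U_{j,h}-r_h-\mathbb P_hV_{j,h+1}\le2\beta\sigma_{j,h}$. Since $r_h+\mathbb P_hV_{j,h+1}\in[0,R_{j,h}]$, clipping preserves both inequalities:
$$0\le F_{j,h}-r_h-\mathbb P_hV_{j,h+1}\le2\beta\sigma_{j,h}.\tag{A.2}$$
As $Q_{j,h}\ge F_{j,h}$, backward induction gives $V_{j,h}\ge V_h^*$, and hence $0\le D_{j,h}\le2H$. Next,
$$Q_1^{\pi_j}\le Q_1^*\le U_{j,1}\le r_1+\mathbb P_1V_{j,2}+2\beta\sigma_{j,1}=Q_1^{\pi_j}+\mathrm{err}_j.$$
Together with $U_{j,1}-\langle\phi,w_{j,1}\rangle=\beta\sigma_{j,1}\le\mathrm{err}_j$, this proves (a).

For (b), evaluate all functions of $(s,a)$ at $a=\pi_{j,h}(s)$. From (A.2) and $R_{j,h}-Q_h^{\pi_j}\le2H$,
$$D_{j,h}(s)\le(1-p_{j,h})\big(\mathbb P_hD_{j,h+1}+2\beta\sigma_{j,h}\big)+2Hp_{j,h}.\tag{A.3}$$
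Drop the factor $1-p_{j,h}$, use $2Hp_{j,h}\le16M\beta[\sigma_{j,h}-\gamma]^+$, and unroll over $h=2,\dots,H$. The learner follows $\pi_{j_k}$ at these stages, so (b) follows. ∎

### A.4 Proof of Lemma A.4

The case $i=j$ is immediate, so let $i<j$ and put $Z_h=V_{i,h}-V_{j,h}$. Fix $s$ and evaluate all functions of $(s,a)$ at $a=\pi_{j,h}(s)$. Abbreviate $p=p_{j,h}$ and $\sigma=\sigma_{j,h}$.

Since $\Lambda_{i,h}\preceq\Lambda_{j,h}$, we have $p_{i,h}\ge p$. Also $F_{i,h}\le R_{i,h}$, and so
$$V_{i,h}(s)\ge Q_{i,h}\ge(1-p)F_{i,h}+pR_{i,h}.$$
Subtract $V_{j,h}(s)=(1-p)F_{j,h}+pR_{j,h}$. Using (A.2) for both plans and $R_{i,h}-R_{j,h}\ge H/M$, we obtain
$$Z_h(s)\ge(1-p)(\mathbb P_hZ_{h+1}-2\beta\sigma)+pH/M.$$
Combining this with (A.3), the function $L_h=D_{j,h}-3MZ_h$ satisfies
$$L_h(s)\le(1-p)\mathbb P_hL_{h+1}+8M\beta(1-p)\sigma-Hp.$$
If $p<1$, the definition of $p$ gives $\sigma\le\gamma+Hp/(8M\beta)$. If $p=1$, the term containing $\sigma$ vanishes. In both cases,
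$$L_h(s)\le(1-p)\mathbb P_hL_{h+1}+8M\beta\gamma.$$
Since $L_{H+1}=0$, induction gives $L_2\le8MH\beta\gamma$. Finally, $V_{j,2}\ge V_2^*\ge V_2^{\pi_i}$ implies $Z_2\le D_{i,2}$. ∎

### A.5 Proof of Lemma A.5

Every buffer added to $\Sigma_i$ more than doubles its determinant, which is at most $(1+K)^d\le2^\ell$. Hence each $\Sigma_i$ receives at most $\ell-1$ buffers, and there are at most $M(\ell-1)\le J-1$ rings.

Suppose that the buffer holds $m\ge M/\rho^2$ features. Each of them is uncovered with respect to the current matrices, so
$$\sum_i\mathrm{tr}(\Sigma_i^{-1}G)>m\rho^2\ge M.$$
For some $i$ we then have $\det(\Sigma_i+G)/\det\Sigma_i\ge1+\mathrm{tr}(\Sigma_i^{-1}G)>2$, and the monitor rings. Thus every buffer holds at most $\lceil M/\rho^2\rceil\le2M/\rho^2$ features. There are at most $J$ buffers, counting the unfinished one, and both counts follow. ∎

### A.6 Proof of Lemma A.6

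The learner has followed every request of this monitor, so all its recorded features were actually played. Every ring closes a batch, so each batch contributes to at most one of $\Sigma_1,\dots,\Sigma_M$. By Lemma A.1, one of these matrices has the form
$$\Sigma_i=I+\sum_{\tau\in\mathcal I}\phi_1^\tau(\phi_1^\tau)^\top,$$
where $\mathcal I$ is a possibly empty set of *fresh* episodes, all in closed batches.

Let $j=j_k$, and let $t$ be the first episode of the current batch. Episode $t$ is fresh, so (A.1) gives $\Sigma_i\preceq\Lambda_1^t\preceq2\Lambda_{j,1}$. Therefore $2\beta\sigma_{j,1}(s,a)\le3\beta\rho$.

Next, put $u=\int D_{j,2}\,d\mu_1$. Then $\|u\|_2\le2H\sqrt d\le2\beta$, and
$$[\mathbb P_1D_{j,2}](s,a)=\langle\phi(s,a),u\rangle\le\rho\|u\|_{\Sigma_i}.$$
For $\tau\in\mathcal I$ we have $j_\tau\le j$, so Lemma A.4 gives
$$0\le\langle\phi_1^\tau,u\rangle\le3M\,\mathrm{err}^\tau+8MH\beta\gamma.$$
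By Lemma A.3(b), $\mathrm{err}^\tau\le18M\beta\,\mathbb E_\tau\sum_h\sigma_h^\tau$. Cauchy–Schwarz and Lemma A.2 then give
$$\sum_{\tau\in\mathcal I}(\mathrm{err}^\tau)^2\le(18M\beta)^2\cdot10HM.$$
Also $\gamma\sqrt{|\mathcal I|}\le\sqrt{2J}$, by Lemma A.5 and $\gamma\le\rho$. Since $H\sqrt J=M\sqrt H$, the triangle inequality yields
$$\|u\|_{\Sigma_i}\le2\beta+171\beta M^2\sqrt{HM}+12\beta M^2\sqrt H\le\kappa-3\beta.$$
Adding the bounds on the two parts of $\mathrm{err}_j(s,a)$ completes the proof. ∎

### A.7 Proof of Lemma A.7

Let $j$ be the plan at the start of the phase, and let $\hat v=\Pi w_{j,1}$. Then $\|\hat v\|_2\le4\beta$. We first show that some $v'\in\mathcal N_q$ and $\alpha\in[1,2]$ satisfy
$$\|\hat v-\alpha v'\|_2\le4\beta\sqrt d\,\omega.\tag{A.4}$$
If $q=1$ or $\|\hat v\|_\infty<\omega$, take $v'=0$. Otherwise write $\|\hat v\|_\infty=\alpha2^i$ with $\alpha\in[1,2)$, so that $\omega/2<2^i\le4\beta$. Round $\hat v/\|\hat v\|_\infty$ to a nearest point $b\in(q^{-1}\mathbb Z)^{d-1}$. Then $\|b\|_\infty=1$, and $v'=2^ib$ satisfies (A.4). By line 5 of Algorithm 3, the selected $v$ also satisfies (A.4) for some $\alpha\in[1,2]$.

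The coarse monitor's matrices do not change within a phase. It therefore covers $(s,a)$ for every $a$ at the start of the phase. Lemmas A.3(a) and A.6 give
$$|\langle\phi(s,a),w_{j,1}\rangle-Q_1^*(s,a)|\le\kappa\omega\qquad\text{for all }a.$$
The matrix $\Pi^\top\Pi$ fixes feature differences, so $|\Delta_{\hat v}(s,a)-\Delta^*(s,a)|\le2\kappa\omega$. The map $v\mapsto\Delta_v(s,a)$ is positively homogeneous and 2-Lipschitz. Hence
$$|\alpha\Delta_v(s,a)-\Delta^*(s,a)|\le2\kappa\omega+8\beta\sqrt d\,\omega\le3\kappa\omega.$$
An optimal action therefore has $\Delta_v(s,a)\le3\kappa\omega$ and lies in $A_v(s)$. Every $a\in A_v(s)$ has $\Delta^*(s,a)\le2\cdot3\kappa\omega+3\kappa\omega=9\kappa\omega$. ∎

## B Proof of Theorem 5.1

During one plan, $\det\Sigma$ grows by a factor of at most $(1+K^2)^d\le2^{2\ell}$. Every batch, except possibly the final one, more than doubles it. Each plan thus has at most $2\ell$ batches, and Lemma A.1 bounds the total by $2M\ell=2J$.

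Assume $\mathcal E$. By Lemma A.3(a), episode $k$ has regret at most $\mathrm{err}^k$. Since $\sigma_h^k\le1=\gamma$, Lemmas A.2 and A.3(b) give
$$\sum_{k\text{ fresh}}(\mathrm{err}^k)^2\le40\beta^2HM.\tag{B.1}$$

Fix a plan $j$, and put $u=\int D_{j,2}\,d\mu_1$ and $W=4\beta^2\Lambda_{j,1}^{-1}+uu^\top$. Both summands of $\mathrm{err}_j$ are nonnegative, so
$$\|\phi\|_W^2\le\mathrm{err}_j^2\le2\|\phi\|_W^2.$$
Also $\mathrm{tr}\,W\le8\beta^2d$.

Let $\mathcal I'$ be the episodes of plan $j$ before its last batch, and let $\mathcal I''$ be all its episodes except the last one. Let $\Sigma'$ and $\Sigma''$ be the corresponding values of $\Sigma$. The episodes in $\mathcal I'$ are fresh, because the first episode of the last batch is fresh under the same plan. The last batch did not close before its last episode, so (A.1) gives $\Sigma''\preceq2\Sigma'$. Therefore
$$\sum_{k\in\mathcal I''}(\mathrm{err}^k)^2\le2\,\mathrm{tr}(W\Sigma'')\le4\,\mathrm{tr}(W\Sigma')\le4\sum_{k\in\mathcal I'}(\mathrm{err}^k)^2+\frac{32\beta^2d}K.$$

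There are at most $\min\{M,K\}$ plans. By (B.1), the sum of the right side over all plans is at most $192\beta^2HM$. The last episode of each plan has regret at most $H$. By Cauchy–Schwarz,
$$\mathrm{Regret}(T)\le\sqrt{192\beta^2HMK}+H\sqrt{MK}\le15\beta\sqrt{MT}.\qquad∎$$

## C Proof of Theorem 4.2

We use Example 6.1 and prove the two terms separately. The theorem follows by taking the sequence of initial states that gives the larger term. Each bound is on the average regret over a fixed finite family of MDPs. We may therefore condition on the algorithm's random seed and assume that it is deterministic.

For fixed $z$ and $\varepsilon$, let $\mathbb E_+$ and $\mathbb E_-$ refer to the two signs. The two MDPs differ only in the transition after a first-stage probe. That transition is Bernoulli, with two parameters in $[1/4,3/4]$ at distance $2\varepsilon$. Its KL divergence is at most $(2\varepsilon)^2/(3/16)\le22\varepsilon^2$.

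Let $N$ count the probes in a fixed initial segment of episodes, and let $f\in[0,1]$ be any function of the data in that segment. The chain rule and Pinsker's inequality give
$$\mathbb E_-N\le\frac1{44\varepsilon^2}\quad\Longrightarrow\quad|\mathbb E_+f-\mathbb E_-f|\le\frac12.\tag{C.1}$$
At the state $z$, the probe has $\langle x,\vartheta\rangle=\zeta\varepsilon$, and every other action has $\langle x,\vartheta\rangle=0$. Consider $n_0$ given episodes that start at $z$, and let $f$ be the fraction of them in which the learner probes. Their expected regret, summed over the two signs, is
$$(H-1)\,\varepsilon n_0\,(1-\mathbb E_+f+\mathbb E_-f).\tag{C.2}$$

**The first term.** Start every episode at $z=0$, and take $\varepsilon=1/(8\sqrt K)$. The hypothesis of (C.1) holds for the whole run. Thus (C.2) with $n_0=K$ is at least $(H-1)\sqrt K/16$.

**The second term.** If $B>K/2$, this term is $O(H)$ and is dominated by the first. Otherwise put
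$$m=2B,\qquad n_0=\lfloor K/m\rfloor,\qquad q_0=\lceil m^{1/d'}\rceil,\qquad g=\frac1{8q_0},\qquad\varepsilon=\frac14\Big(\frac g{n_0}\Big)^{1/3}\le\frac18.$$
Choose distinct points $y^1,\dots,y^m\in\{1/q_0,2/q_0,\dots,1\}^{d'}$, ordered so that their last coordinates do not increase. Block $i$ consists of $n_0$ consecutive episodes starting at $y^i$. The episodes after block $m$ start at $s_-$. The family consists of the $2m$ MDPs with $z=y^i$ for some $i\in[m]$ and with either sign.

The features and initial states are the same throughout the family, so a blinded scheduler produces the same grid in all $2m$ MDPs. This grid has at most $B-1$ interior boundaries. At least $m/2$ of the blocks therefore lie within a single batch each. Fix such a block $i$, and take $z=y^i$.

Let $y$ be the state of an earlier block. Under the negative sign, the probe at $y$ is suboptimal by
$$(H-1)\Big[\tfrac18\max_{l<d'}|z_l-y_l|+\tfrac18(y_{d'}-z_{d'})+\varepsilon\Big]\ge(H-1)g,$$
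where an empty maximum is zero. The inequality holds because $y_{d'}\ge z_{d'}$ and $y,z$ are distinct lattice points.

Let $N$ be the number of probes before block $i$. There are two cases.

- If $\mathbb E_-N>1/(44\varepsilon^2)$, the regret under the negative sign is at least
$$\frac{(H-1)g}{44\varepsilon^2}=\frac4{11}(H-1)(gn_0^2)^{1/3}.$$
- Otherwise (C.1) applies to the episodes before block $i$. The block lies in one batch, so its fraction $f$ of probes is a function of those episodes. By (C.2), the two regrets sum to at least
$$\tfrac12(H-1)\varepsilon n_0=\tfrac18(H-1)(gn_0^2)^{1/3}.$$

The average regret over the family is therefore at least $(H-1)(gn_0^2)^{1/3}/32$. Since $n_0\ge K/(4B)$ and $q_0\le4B^{1/(d-2)}$, this is $\Omega\big(H(K/B)^{2/3}B^{-1/(3(d-2))}\big)$. The sequence of initial states is common to the whole family, so announcing it in advance does not affect the argument. ∎

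**Remark C.1.** For completeness, we verify the adaptive-grid entry of Table 1, whose bandit version is noted by Ruan et al. (2021). Let $B\le K/2$, keep the $m$ blocks above, and take $z=0$ and $\varepsilon=1/8$. Choose a block $i$ and a sign uniformly at random. Start block $i$ at $z$ and all other episodes at $s_-$.

Before block $i$, this run can be coupled with a reference run that always starts at $s_-$, whose law does not depend on the sign. An adaptive grid fixes the length of each batch when it opens. Thus the common history determines whether block $i$ lies in one batch. In the reference run, at least half of the blocks do. On this event the actions in block $i$ are independent of the sign, and each costs $(H-1)/16$ in expectation. The expected regret is at least $(H-1)n_0/32=\Omega(T/B)$, so $\sqrt K$ regret requires about $\sqrt K$ adaptive batches.
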